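# Tight Bounds for Minimising High-Dimensional Polyak-Łojasiewicz Functions by Gaussian Random Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian two-point method of Nesterov and Spokoiny is considered for smooth (proximal) Polyak-Łojasiewicz functions with dimension $n$ and condition number $\kappa$. Its worst-case iteration count is determined up to absolute constants when $\kappa$ is large, $n\gtrsim\kappa\log\kappa$, the target error $\epsilon$ is small, and the smoothing parameter is below an explicit threshold. The lower bounds hold for every rule that fixes the step size before the direction is drawn, even one that knows the function. The logarithmic term is $n\kappa\log(1/\epsilon)$ without constraints. With projection onto a convex set it is $n\kappa^3\log(1/\epsilon)$, even if the gradient vanishes at the solution. If the smoothing parameter exceeds the threshold by a constant factor, the unconstrained method needs a number of iterations exponential in $n$.

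## I. Introduction

When only function values are available, a gradient can be replaced by one finite difference along a Gaussian direction [1]. This estimate is biased by the smoothing parameter $\mu$, and its variance grows with the full gradient, including the part that a constraint blocks. We determine how many iterations these two defects cost.

The Polyak-Łojasiewicz (PL) inequality [2] and its proximal version [3] give linear convergence of gradient methods without convexity. In [4], Farzin and Shames analysed the method of [1] under these conditions. Let $L$ be the gradient Lipschitz constant, $l$ the PL constant, $\kappa=L/l$, and
$$\mu_*=\frac1L\sqrt{\frac{l\epsilon}{n}}.$$
Without constraints, they reach error $\epsilon$ in $\mathcal O(n\kappa/\epsilon)$ iterations with $\mu=\mathcal O(\mu_*/n)$. On a compact convex set, they reach in $\mathcal O(\kappa/\epsilon)$ iterations a neighbourhood whose size depends on the diameter and the oracle variance. They leave unbounded sets open.

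Better upper bounds are known for related schemes. Linear rates under the PL condition appear in [5] for biased stochastic gradients, up to an error floor, and in [6] for a zeroth-order scheme with shrinking smoothing. In [7], a variance that grows with the optimality gap leads to a product of condition numbers. In [8], the envelope technique of [9] gives an $\mathcal O(1/\epsilon)$ bound under the proximal PL condition with bounded variance.

Among lower bounds, [10] proves $\Omega(\kappa\log(1/\epsilon))$ for deterministic first-order methods, and [11] proves a linear dependence on $n$ for isotropic search. The closest result is [12], which proves $\Omega(\kappa^2\sigma^2/(L\epsilon))$ for stochastic gradients of variance $\sigma^2$. There the noise is designed by an adversary, so the bound does not apply to the Gaussian oracle, whose noise is determined by the function.

In this paper we find the limits of the two algorithms of [4] over all step sizes. Let $\Delta$ bound the initial gap and $G$ the gradient norm at the minimisers. For $\kappa$, $\Delta/\epsilon$ and $n/(\kappa\log\kappa)$ above an absolute constant, the worst-case counts are as follows.

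| Setting | Order of the iteration count |
|---|---|
| Unconstrained, $\mu\le\mu_*/3$ | $n\kappa\log\frac\Delta\epsilon+\frac{n^3\kappa^2L\mu^2}{\epsilon}$ |
| Unconstrained, $\mu\ge C\mu_*$ | at least $e^{cn}$ |
| Constrained, $\mu\le\mu_*/3$ | $n\kappa^3\log\frac\Delta\epsilon+\frac{n\kappa^2(G^2+n^2L^2\mu^2)}{L\epsilon}$ |

The upper bounds adapt the arguments of [5] and [7]–[9]. The main contribution is the lower bounds. We surround the minimiser with spherical barriers that have narrow openings. Gradient flow passes through the openings, but a random method does so only with very small steps. This is an entropic barrier in the sense of [13]. That the negative gradient of a PL function can point away from the minimiser is known [14]. The exponential bound hides a cone in an otherwise radial function, a device used for noisy oracles in [15].

Section II gives the background and Section III states the problems. Section IV contains the results, and Section V concludes. Three auxiliary lemmas are proved in the appendix.

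## II. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $x^{(1)}$ for the first coordinate of $x$, and $\|A\|_p=(E|A|^p)^{1/p}$ for a real random variable $A$.

Let $f:\mathbb R^n\to\mathbb R$ have an $L$-Lipschitz gradient. For $u\sim\mathcal N(0,I_n)$ and $\mu>0$, the random oracle is
$$g_\mu(x)=A(x,u)\,u,\qquad A(x,u)=\frac{f(x+\mu u)-f(x)}{\mu}.$$
Gaussian integration by parts gives $Eg_\mu(x)=E\nabla f(x+\mu u)$. Hence, as in [16],
$$\|Eg_\mu(x)-\nabla f(x)\|\le L\mu\sqrt n.\tag{1}$$
By [1, Theorem 4],
$$E\|g_\mu(x)\|^2\le2(n+4)\|\nabla f(x)\|^2+\tfrac12\mu^2L^2(n+6)^3.\tag{2}$$

**Definition 1 (Proximal PL Functions [3]).** Let $\mathcal X$ be closed and convex, let $f^*=\inf_{\mathcal X}f$ be finite, and put $\Phi=f-f^*$. The function $f$ is *proximal PL* on $\mathcal X$ with constant $l\in(0,L]$ if, for all $x\in\mathcal X$,
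$$Q(x):=-2L\min_{x'\in\mathcal X}\Big\{\langle\nabla f(x),x'-x\rangle+\frac L2\|x'-x\|^2\Big\}\ge2l\,\Phi(x).\tag{3}$$
For $\mathcal X=\mathbb R^n$ this is the PL inequality $\|\nabla f\|^2\ge2l\Phi$.

**Lemma 1.** *If (3) holds and $\|\nabla f\|\le G$ at every minimiser, then $\|\nabla f\|^2\le2G^2+16\kappa L\Phi$ on $\mathcal X$.*

*Proof.* Let $x'$ attain the minimum in (3). Strong convexity of the minimised expression gives $Q(x)\ge L^2\|x'-x\|^2$. Thus
$$\Phi(x)-\Phi(x')\ge\frac{Q(x)}{2L}\ge\max\Big\{\frac{\Phi(x)}\kappa,\ \|x'-x\|\sqrt{l\Phi(x)/2}\Big\}.$$
It follows that $\|x'-x\|\le\sqrt{8/l}\,\big(\sqrt{\Phi(x)}-\sqrt{\Phi(x')}\big)$. The iterates of $x\mapsto x'$ therefore converge to a minimiser within distance $\sqrt{8\Phi(x)/l}$ of $x$. The claim follows because $\nabla f$ is Lipschitz. ∎

## III. Problems of Interest

Fix $n,L,l,\Delta,G,\mu$ and $\epsilon$. An *unconstrained instance* is a PL function on $\mathbb R^n$ with constants $L,l$, together with a point $x_0$ such that $\Phi(x_0)\le\Delta$.

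A *constrained instance* is a triple $(f,\mathcal X,x_0)$ satisfying Definition 1, with $x_0\in\mathcal X$, $\Phi(x_0)\le\Delta$, and $\|\nabla f\|\le G$ at every minimiser.

The iteration is
$$x_{k+1}=\mathrm{Proj}_{\mathcal X}\big(x_k-h_kA(x_k,u_k)u_k\big),$$
with independent standard Gaussian vectors $u_k$. As in [4], it is called $\mathrm{RS}_\mu$ without constraints and $\mathrm{RSc}_\mu$ with them. The best of $x_0,\dots,x_N$ is denoted by $\hat x_N$.

A *step-size rule* specifies each $h_k\ge0$ as a measurable function of $u_0,\dots,u_{k-1}$. It may depend on the instance in any way, and the steps need not be bounded. It may not depend on $u_k$, so line searches are excluded.

Let $N_{\rm u}$ be the least $N$ such that every unconstrained instance admits a rule with $E\Phi(\hat x_N)\le\epsilon$. Define $N_{\rm c}$ in the same way for constrained instances. We write
$$\Sigma^2=G^2+n^2L^2\mu^2,$$
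with $G=0$ in the unconstrained case. The matching lower bounds assume, for a large absolute constant $C_0$, that
$$\kappa\ge C_0,\qquad\Delta\ge C_0\epsilon,\qquad n\ge C_0\kappa\log\kappa.\tag{4}$$

## IV. Main Results

### A. Unconstrained Problem

We first construct the barriers. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $\chi'\le2$. Let $m\ge200$. For $y\in\mathbb R^d\setminus\{0\}$, put $r=\|y\|$ and $v=m\log r$, and let $\theta\in[0,\pi]$ be the angle between $y$ and $e_1$. Define $\phi(0)=0$ and
$$\phi(y)=\frac{r^2}{m}H,\qquad H=1+\int_0^\theta\chi(m\sin t)\,dt+\frac{25}m\,\sin v\;\chi\Big(\frac{m\sin\theta}{100}\Big).$$

**Lemma 2.** *The function $\phi$ has the following properties.*

(a) $r^2/(2m)\le\phi\le5r^2/m$ *and* $\|\nabla\phi\|\le36r/m$.

(b) $\|\nabla\phi(y)+\nu y\|\ge r/(2m)$ *for every* $\nu\ge0$.

(c) *If $\cos v\ge0$, then $\partial_r\phi\ge r/m$. If $\cos v\le-1/2$ and $m\sin\theta\ge200$, then $\partial_r\phi\le-2r/m$.*

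(d) *$\nabla\phi$ is Lipschitz with an absolute constant.*

*Proof.* We have $1/2\le H\le5$. The radial and angular components of the gradient are
$$\partial_r\phi=\frac rm\Big[2H+25\cos v\;\chi\Big(\frac{m\sin\theta}{100}\Big)\Big],$$
$$\frac{\partial_\theta\phi}r=\frac rm\Big[\chi(m\sin\theta)+\frac14\sin v\cos\theta\;\chi'\Big(\frac{m\sin\theta}{100}\Big)\Big].$$
This gives (a) and (c). If $m\sin\theta\ge2$, the angular component is at least $r/(2m)$. Otherwise the radial component is at least $r/m$. This gives (b).

Where $m\sin\theta<1$, the function $H$ is locally constant. Elsewhere,
$$\|\nabla v\|=\frac mr,\quad\|\nabla^2v\|=\frac m{r^2},\quad\|\nabla\theta\|=\frac1r,\quad\|\nabla^2\theta\|\le\frac1{r^2\sin\theta}\le\frac m{r^2}.$$
Also $H_v,H_{vv}=\mathcal O(1/m)$, $H_\theta,H_{v\theta}=\mathcal O(1)$ and $H_{\theta\theta}=\mathcal O(m)$. Hence $\|\nabla H\|\le C/r$ and $\|\nabla^2H\|\le Cm/r^2$, so $\|\nabla^2\phi\|\le C$ away from the origin. By (a), $\phi$ is $C^1$ at the origin, and (d) follows. ∎

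The next lemma is the central estimate. It bounds the expected progress of one step uniformly over all step sizes.

Call a pair $(A,u)$ *regular* if $u\sim\mathcal N(0,I_d)$ and $A$ is a real random variable with $0<\|A\|_{16}\le204\|A\|_2<\infty$. Any dependence between $A$ and $u$ is allowed. For such a pair put $S=\|A\|_2$ and $g=E[Au]$. By Cauchy–Schwarz, $\|g\|\le S$.

**Lemma 3.** *Let $d\ge Cm\log m$. There is a function $W$ on $\mathbb R^d\setminus\{0\}$ with $c\le\|y\|^2W(y)\le2$ and the following property. If $(A,u)$ is regular and $\|g-\nabla\phi(y)\|\le\|y\|/m$, then*
$$EW(y-hAu)\le W(y)+\frac{C}{dm^3S^2}\qquad\text{for every }h\ge0.$$

*Proof.* Put $\tau=-2\log r$, so that $\cos v=\cos(m\tau/2)$, and define
$$P(\tau)=m^{\chi(-1-4\cos(m\tau/2))-1},\qquad w(\tau)=\int_{-\infty}^\tau e^sP(s)\,ds.$$
Then $1/m\le P\le1$. Moreover $P=1/m$ when $\cos v\ge-1/2$, and $P=1$ when $\cos v\le-3/4$. The latter holds on a fixed fraction of each period $4\pi/m$, so $c\le r^2w(\tau)\le1$. Let
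$$M=\mathrm{diag}(1/m,1,\dots,1),\qquad Z(y)=(m\|My\|)^{-2}\le r^{-2},\qquad W=w(\tau)+\frac Zm.$$
The first term of $W$ rewards crossing barriers, and the second rewards staying near the openings. Let $D_1$ and $D_2$ be their expected increments. With $\eta=r/(mS\sqrt d)$, we must show that
$$D_1+D_2\le\frac{C\eta^2}{mr^2}.\tag{5}$$

For $q=1+4m\log m$ we have $w''\le qw'$. Therefore
$$w(\tau+t)-w(\tau)\le w'(\tau)\,\frac{e^{qt}-1}q\qquad\text{for all real }t.$$
Apply Lemma 5 of the appendix, first with the identity matrix and exponent $q$, then with $M$ and exponent $1$. Since $w'=P/r^2$ and $\|g\|\le\min\{37r/m,S\}$, we get
$$D_1\le\frac P{r^2}\Big(\alpha_1\min\Big\{74\eta,\frac2{\sqrt d}\Big\}-c\alpha_1^2\Big),\tag{6}$$
$$D_2\le\frac Zm\big(74\eta\alpha_2-c\alpha_2^2\big)\le\frac Zm\Big(C\eta^2-\frac c2\alpha_2^2\Big),\tag{7}$$
where
$$\alpha_1=\min\{hS\sqrt d/r,\ q^{-1/2}\},\qquad\alpha_2=\min\{hS\sqrt d/\|My\|,\ 1\}.$$
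In particular $D_2\le C\eta^2/(mr^2)$. There are three cases.

*Between barriers: $\cos v\ge-1/2$.* Here $P=1/m$. Maximising (6) over $\alpha_1$ gives (5).

*On a barrier: $\cos v<-1/2$ and $m\sin\theta\ge200$.* Lemma 2(c) gives $\langle y,g\rangle<0$. Lemma 5 then gives $D_1\le0$, and (5) follows.

*Near the axis: $m\sin\theta<200$.* Here $\|My\|\le201r/m$, so (7) gives
$$D_2\le\frac{C\eta^2-c\alpha_2^2}{mr^2}.$$
If $\alpha_2<1$, then $\alpha_1\le201\alpha_2/m$, and (6) gives $D_1\le C\eta\alpha_2/(mr^2)$. Maximising the sum over $\alpha_2$ proves (5). If $\alpha_2=1$, then (6) gives $D_1\le C/(dr^2)$. The negative term $-c/(mr^2)$ absorbs this, because $d\ge Cm$. ∎

**Theorem 1.** *Let $0<\mu\le\mu_*/3$ and $\epsilon\le\Delta/2$. Then*
$$N_{\rm u}\le C\Big(n\kappa\log\frac\Delta\epsilon+\frac{n^3\kappa^2L\mu^2}\epsilon\Big).$$
*Under (4), the reverse inequality holds with $c$ in place of $C$.*

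*Proof.* **Upper bound.** Use deterministic steps $h_k\le\bar h=1/(4(n+4)L)$, and put $V_k=\Phi_k=E\Phi(x_k)$. Smoothness, (1) and (2) give
$$\Phi_{k+1}\le\Phi_k-\frac{h_k}4E\|\nabla f(x_k)\|^2+\frac{h_k}2nL^2\mu^2+\frac{h_k^2}4L^3\mu^2(n+6)^3.$$
By the PL inequality,
$$V_{k+1}\le V_k-\frac{h_kl}3\Phi_k+h_knL^2\mu^2+172h_k^2nL\Sigma^2.\tag{8}$$
Lemma 4 of the appendix turns (8) into the stated bound.

**The hard instance.** Let $d=\lfloor n/2\rfloor$ and write $x=(y,z)\in\mathbb R^d\times\mathbb R^{n-d}$. The Hessian of $z^{(1)}\|x\|$ has norm at most $3$ away from the origin. So we can fix an absolute $L_0\ge300$ such that both $\phi(y)$ and $\phi(y)+z^{(1)}\|x\|$ have $L_0$-Lipschitz gradients. The second function is needed in Theorem 3.

Multiplying the objective by a constant changes neither the claim nor $\mu_*$. We may therefore assume $L=5L_0$. Set $m=1/(40l)$, which is a constant multiple of $\kappa$, and
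$$f(x)=\phi(y)+2L_0\|z\|^2.$$
This function has an $L$-Lipschitz gradient and $f^*=0$. Lemma 2(a,b) gives $\|\nabla f\|^2\ge f/(20m)=2lf$. Start at $x_0=(y_0,0)$ with $\|y_0\|^2=m\Delta/5$, so that $f(x_0)\le\Delta$.

**Moments of the oracle.** Let $A=A(x,u)$ and $S=\|A\|_2$. Since $f-2L_0\|z\|^2$ has an $L_0$-Lipschitz gradient,
$$S\ge EA\ge2L_0\mu(n-d)-\tfrac12L_0\mu n\ge L\mu n/10.$$
Also $|A-\langle\nabla f(x),u\rangle|\le L\mu\|u\|^2/2$, so $S\ge\|\nabla f(x)\|-L\mu n$. A standard Gaussian has $p$-norm at most $\sqrt p$. Altogether,
$$L\mu n\le10S,\qquad\|\nabla f(x)\|\le11S,\qquad\|A\|_{16}\le4\|\nabla f(x)\|+16L\mu n\le204S.\tag{9}$$
Thus $A$ and the $y$-block of $u$ form a regular pair.

**The hitting time.** Fix any rule and any $N\ge1$. Let $T$ be the first $k$ with $\|y_k\|^2<8m\epsilon$. For $k<T$, the bias in (1) is at most $\sqrt{\epsilon/(40m)}\le\|y_k\|/m$, so Lemma 3 applies. By (9) and Lemma 2(b), $S\ge c\Sigma$ and $S\ge c\|y_k\|/m$. Hence, with $\beta=1$ and for $k<T$,
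$$E[W(y_{k+1})\mid u_0,\dots,u_{k-1}]\le W(y_k)+C\min\Big\{\frac{W(y_k)}{nm^\beta},\frac1{nm^3\Sigma^2}\Big\}+\frac1{Nm\Delta}.\tag{10}$$
The last term is not needed here. We keep it, and a general $\beta$, for use in Theorem 3.

Since $W(y_0)\le10/(m\Delta)$, iterating (10) gives
$$EW(y_{N\wedge T})\le\min\Big\{\frac{11}{m\Delta}e^{CN/(nm^\beta)},\ \frac{11}{m\Delta}+\frac{CN}{nm^3\Sigma^2}\Big\}.$$
On $\{T\le N\}$ we have $W(y_T)\ge c/(m\epsilon)$. By Markov's inequality,
$$\Pr(T\le N)\le C\min\Big\{\frac\epsilon\Delta e^{CN/(nm^\beta)},\ \frac\epsilon\Delta+\frac{N\epsilon}{nm^2\Sigma^2}\Big\}.$$
Under (4), this is at most $1/2$ whenever
$$N\le c\Big(nm^\beta\log\frac\Delta\epsilon+\frac{nm^2\Sigma^2}\epsilon\Big).\tag{11}$$
On $\{T>N\}$, Lemma 2(a) gives $f(\hat x_N)\ge4\epsilon$. So (11) implies $E\Phi(\hat x_N)\ge2\epsilon$, which proves the lower bound. ∎

The restriction on $\mu$ in Theorem 1 cannot be relaxed by more than a constant factor.

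**Theorem 2.** *Let $n\ge2$, $\kappa\ge C$, $\Delta\ge32\epsilon$ and $\mu\ge C\mu_*$. Then*
$$N_{\rm u}\ge\tfrac14e^{(n-1)/128}-1.$$

*Proof.* **The hard instance.** Define
$$\rho=\sqrt{1+\|x\|^2},\qquad\sigma=\Big(\frac{x^{(1)}+1}\rho-\frac12\Big)_+,\qquad U=\rho\,(1-16\sigma^2).$$
Then
$$\nabla U=\big(1+16\sigma(1+\sigma)\big)\frac x\rho-32\sigma e_1.$$
The norm of this vector depends only on the unit vector $t=(x^{(1)},\|x-x^{(1)}e_1\|,1)/\rho\in\mathbb R^3$, with $\sigma=(t_1+t_3-1/2)_+$. It extends continuously to the compact set of unit vectors with $t_2,t_3\ge0$.

A zero of this extension would have $t_2=0$ and $(1+16\sigma(1+\sigma))t_1=32\sigma$. This forces $t_1\ge0$, and hence $\sigma\ge1/2$. But then
$$(1+\sigma)t_1=t_1^2+t_1t_3+\frac{t_1}2\le\frac{1+\sqrt2}2+\frac12<\frac74,$$
so $32\sigma\le1+28\sigma$, a contradiction. Therefore $c\le\|\nabla U\|\le C$. In addition, $|U|\le C\rho$, and the local Lipschitz constant of $\nabla U$ is at most $C/\rho$.

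For $m\ge30$ let
$$f=\frac{(m+U)_+^2}{2m}.$$
By these estimates, $\nabla f=(1+U/m)_+\nabla U$ is Lipschitz with an absolute constant. Since $U\to-\infty$ along the positive $e_1$-axis, $f^*=0$. Also $\|\nabla f\|^2=2f\|\nabla U\|^2/m$, so $f$ is PL with constant $c/m$.

Choose $m$ proportional to $\kappa$ so that the ratio of these two constants is $\kappa$. After rescaling the variable and the objective, we may assume that they equal $L$ and $l$, and that $\epsilon=m/32$. The hypothesis on $\mu$ then gives $\mu\sqrt n\ge8$. Start at $x_0=e_2$, where $f\le m\le\Delta$.

On $\mathcal K=\{x:x^{(1)}\le\|x\|/4\}$ we have $\rho\sigma\le(1-\|x\|/4)_+$. So $U\ge-15$ and $f\ge m/8=4\epsilon$ on $\mathcal K$. At points of $\mathcal K$ with norm at least $4$, the function $f$ equals the radial function $\tilde f=(m+\rho)^2/(2m)$.

**Coupling.** Given any rule, define $\tilde x_0=x_0$ and
$$\tilde q_k=\tilde x_k+\mu u_k,\qquad\tilde x_{k+1}=\tilde x_k-h_k\frac{\tilde f(\tilde q_k)-f(\tilde x_k)}\mu u_k.$$
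Given the past, $\tilde q_k$ and $\tilde x_{k+1}$ are almost surely nonzero, and their laws are invariant under orthogonal maps that fix $\tilde x_k$. By Lemma 6 of the appendix and Markov's inequality, each of $\tilde x_k$ and $\tilde q_k$ lies outside $\mathcal K$ with probability at most $(2k+3)e^{-(n-1)/64}$.

Among balls of a given radius, the centred one has the largest Gaussian measure. Hence
$$\Pr(\|\tilde q_k\|<4)\le\Pr(\|u\|\le\sqrt n/2)\le e^{-n/4}.$$
If $N+1\le\frac14e^{(n-1)/128}$, a union bound shows that, with probability at least $1/2$, none of these events occurs for $k\le N$. In that case induction gives $x_k=\tilde x_k\in\mathcal K$ for all $k\le N$. Hence $E\Phi(\hat x_N)\ge2\epsilon$. ∎

**Remark 1 (Choice of $\mu$ in $\mathrm{RS}_\mu$).** The count in Theorem 1 is of order
$$n\kappa\Big(\log\frac\Delta\epsilon+n\frac{\mu^2}{\mu_*^2}\Big).$$
Thus the value $\mu_*/n$ used in [4] can be raised to order $\mu_*/\sqrt n$ at no cost. Under (4), raising it to $\mu_*/3$ costs order $n^2\kappa$ further iterations. A further constant factor makes the cost exponential.

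### B. Constrained Problem

The component of $\nabla f$ normal to the feasible set produces no progress, but the oracle converts it into noise in every direction. By Lemma 1, its square is at most of order $G^2+\kappa L\Phi$. We attain this size while keeping the barriers in place.

**Theorem 3.** *Let $0<\mu\le\mu_*/3$, $\epsilon\le\Delta/2$ and $G\ge0$. Then*
$$N_{\rm c}\le C\Big(n\kappa^3\log\frac\Delta\epsilon+\frac{n\kappa^2(G^2+n^2L^2\mu^2)}{L\epsilon}\Big).$$
*Under (4), the reverse inequality holds with $c$ in place of $C$, even if $\mathcal X$ is required to be compact with nonempty interior.*

*Proof.* **Upper bound.** Following [9], let
$$\varphi(x)=\min_{\bar x\in\mathcal X}\big\{f(\bar x)+L\|\bar x-x\|^2\big\},$$
and let $\bar x$ attain the minimum. Then $f^*\le\varphi\le f$ on $\mathcal X$. Since projection is nonexpansive, one step from $x\in\mathcal X$ to $x^+$ satisfies
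$$\varphi(x^+)\le\varphi(x)+2Lh\langle g_\mu(x),\bar x-x\rangle+Lh^2\|g_\mu(x)\|^2.$$
By smoothness, (1) and Young's inequality,
$$\langle Eg_\mu(x),\bar x-x\rangle\le f(\bar x)-f(x)+L\|\bar x-x\|^2+\tfrac12nL\mu^2=\varphi(x)-f(x)+\tfrac12nL\mu^2.$$
Let $x'$ attain the minimum in (3). Testing the definition of $\varphi$ at $x+(x'-x)/3$ gives
$$\varphi(x)-f(x)\le-\frac{Q(x)}{6L}\le-\frac{l\Phi(x)}{3L}.$$
Combining these bounds with (2) and Lemma 1 yields
$$E\varphi(x^+)\le\varphi(x)-\Big(\frac{2hl}3-32(n+4)\kappa L^2h^2\Big)\Phi(x)+hnL^2\mu^2+172h^2nL\Sigma^2.$$
Thus (8) holds with $V_k=E\varphi(x_k)-f^*$ and $\Phi_k=E\Phi(x_k)$, for deterministic steps
$$h_k\le\bar h=\frac1{96(n+4)\kappa^2L}.$$
Lemma 4 gives the upper bound.

**The hard instance.** Keep $d,L_0,L,m$ and $x_0$ from the proof of Theorem 1. Let $N\ge1$ satisfy (11) with $\beta=3$. Choose $R$ with $R^2\ge2Nm\Delta$ and $m\log R\in2\pi\mathbb Z$, and set
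$$f(x)=\phi(y)+2L_0\|z\|^2+z^{(1)}(G+\|x\|),$$
$$\mathcal X=\{\|y\|\le R\}\times\big\{\|z\|\le R,\ 0\le z^{(1)}\le\sqrt{\epsilon/m}\big\}.$$
The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$. On $\mathcal X$ we have $f\ge\phi(y)$. The only minimiser is $0$, and $\|\nabla f(0)\|=G$.

**The proximal PL condition.** Let $x\in\mathcal X\setminus\{0\}$. Since $\mathcal X$ is a product, $Q$ splits as $Q_y+Q_z$. Testing $z'=0$ gives
$$Q_z\ge2L\Big(\tfrac32L_0\|z\|^2+z^{(1)}(G+\|x\|)\Big)\ge f(x)-\phi(y).$$
Put $p=\nabla_yf=\nabla\phi(y)+\nu y$, where $\nu=z^{(1)}/\|x\|\in[0,1]$. We claim that $\|y-p/L\|\le R$.

If $r\le Re^{-1/m}$, then $\|y-p/L\|\le r(1+36/(mL))\le R$. Otherwise $\cos v>0$. With $\lambda=\nu+1/m\le2$, Lemma 2 then gives $\langle y,p\rangle\ge\lambda r^2$ and $\|p\|\le36\lambda r$. As $L\ge1500$, we get $\|p\|^2/L\le2\langle y,p\rangle$, and so $\|y-p/L\|\le r$. This proves the claim.

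Therefore $Q_y=\|p\|^2\ge\phi(y)/(20m)$, by Lemma 2(a,b). Adding the two parts gives $Q\ge f/(20m)=2lf$.

**The hitting time.** The proof of (9) applies without change. On $\mathcal X$, the derivative of $f$ in $z^{(1)}$ is at least $G+\|y\|$. So now
$$S\ge c\Sigma\qquad\text{and}\qquad S\ge c\|y_k\|.$$
Define $T$ as before. For $k<T$, the $y$-block of $Eg_\mu(x_k)$ differs from $\nabla\phi(y_k)$ by at most
$$L\mu\sqrt n+z_k^{(1)}\le2\sqrt{\epsilon/m}\le\|y_k\|/m.$$
Lemma 3 thus applies to the step before projection. Projection either leaves $y$ unchanged or moves it to the sphere of radius $R$, so it adds at most $2/R^2\le1/(Nm\Delta)$ to $W$.

This proves (10) with $\beta=3$. The argument following (10) gives $E\Phi(\hat x_N)\ge2\epsilon$ for every rule. ∎

**Remark 2 (Cost of Projection in $\mathrm{RSc}_\mu$).** Theorem 3 covers unbounded sets, and it removes both the diameter and the residual neighbourhood from the bound of [4]. It also shows that the iteration count cannot stay independent of $n$ once that neighbourhood is removed.

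Under (4), order $n\kappa^3\log(\Delta/\epsilon)$ iterations are needed even for $G=0$ and arbitrarily small $\mu$. In contrast, projected gradient descent needs $\mathcal O(\kappa\log(\Delta/\epsilon))$ steps [3], and $n+1$ exact values approximate a gradient arbitrarily well. The factor $\kappa^2$ is therefore a loss of the random method, which no step-size rule can repair.

## V. Conclusion and Future Research Directions

Under (4) and for $\mu\le\mu_*/3$, the iteration complexities of $\mathrm{RS}_\mu$ and $\mathrm{RSc}_\mu$ were determined up to absolute constants. The threshold for the smoothing parameter was shown to have the right order.

Three questions remain. The barriers need $n\gtrsim\kappa\log\kappa$, and the exact counts in lower dimension are not settled here. The feasible set in Theorem 3 depends on $\epsilon$ and is thin in one direction, so it is natural to ask whether a fixed half-space also forces the factor $\kappa^3$. Finally, line searches along $u_k$ and methods that reuse earlier directions lie outside our lower bounds.

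## Appendix

### A. Auxiliary Lemmas

**Lemma 4.** *Let $\mu\le\mu_*/3$, $\epsilon\le\Delta/2$ and $\bar hl\le1$. Suppose that $V_0\le\Delta$, and that $0\le V_k\le\Phi_k$ and (8) hold for all deterministic steps $h_k\le\bar h$. Then some such schedule gives $\min_{k\le N}\Phi_k\le\epsilon$ with*
$$N\le C\Big(\frac1{\bar hl}\log\frac\Delta\epsilon+\frac{n\kappa^2\Sigma^2}{L\epsilon}\Big).$$

*Proof.* For $j=\lceil\log_2(\Delta/\epsilon)\rceil,\dots,1,0$, put $\epsilon_j=2^j\epsilon$ and take $\lceil24/(hl)\rceil$ steps of size
$$h=\min\Big\{\bar h,\frac{\epsilon_j}{1600\,n\kappa\Sigma^2}\Big\}.$$
During stage $j$, inequality (8) gives
$$V_{k+1}\le V_k-\frac{hl}3\Big(\Phi_k-\frac23\epsilon_j\Big).$$
Since $\Phi_k\ge V_k$, a stage that starts with $V\le2\epsilon_j$ ends with $V\le(2e^{-8}+2/3)\epsilon_j\le\epsilon_j$. Summing over the last stage shows that the mean of $\Phi_k$ there is at most $\epsilon/4+2\epsilon/3$. Adding the stage lengths gives the bound on $N$. ∎

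**Lemma 5.** *There is an absolute $c_0>0$ with the following property. Let $(A,u)$ be regular, $1\le q\le c_0d$, and $M=\mathrm{diag}(\omega,1,\dots,1)$ with $0<\omega\le1$. For $y\ne0$ and $h\ge0$, put*
$$\gamma=\frac{\langle My,Mg\rangle}{\|My\|},\qquad\alpha=\min\Big\{\frac{hS\sqrt d}{\|My\|},\frac1{\sqrt q}\Big\},\qquad Y=\Big(\frac{\|My\|}{\|M(y-hAu)\|}\Big)^{2q}.$$
*Then*
$$\frac{EY-1}q\le\frac{2\alpha\gamma_+}{S\sqrt d}-c\alpha^2.$$

*Proof.* Note that $d\ge1/c_0$ is large. Put
$$e=\frac{My}{\|My\|},\qquad a=\frac{hS\sqrt d}{\|My\|},\qquad b=\frac{aA}{S\sqrt d},\qquad\xi=\langle e,Mu\rangle.$$
Then $Y=(1+X)^{-q}$, where $X=-2b\xi+b^2\|Mu\|^2$. The variable $\xi$ is a centred Gaussian of variance at most $1$.

Take a plane containing $e$ and $e_1$, and let $\zeta\sim\chi^2_{d-2}$ be the squared norm of the part of $u$ orthogonal to it. The matrix $M$ preserves this plane and is the identity on its complement. Hence $\xi^2+\zeta\le\|Mu\|^2\le\|u\|^2$. Minimising over $b$ gives
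$$1+X\ge1-\frac{\xi^2}{\|Mu\|^2}\ge\frac\zeta{\|u\|^2}=:\frac1J.$$
Here $1/J$ has the $\mathrm{Beta}(d/2-1,1)$ law, so $EJ^s=(d-2)/(d-2-2s)$ for $2s<d-2$.

*Small steps.* Taylor's formula gives $Y\le1-qX+q^2X^2J^{q+2}$. By regularity,
$$E[A^2\zeta]\ge(d-2)S^2-\|A\|_4^2\sqrt{2d}\ge dS^2/2.$$
Thus $EX\ge-2a\gamma/(S\sqrt d)+a^2/2$. Hölder's inequality gives $\|X\|_4\le C(a/\sqrt d+a^2)$, and $EJ^{2q+4}\le2$ for small $c_0$. Therefore
$$\frac{EY-1}q\le\frac{2a\gamma}{S\sqrt d}-\frac{a^2}2+C\Big(\frac qd+qa^2\Big)a^2.$$
Fix $c_1\in(0,1]$ with $Cc_1\le1/8$, and require $c_0\le c_1$. This proves the claim when $qa^2\le c_1$.

*Large steps.* Suppose $qa^2>c_1$. By the Paley–Zygmund inequality and regularity, $\Pr(|A|\ge S/2)\ge2p_0$ for an absolute $p_0>0$. So, for an absolute $t$ and large $d$, the event
$$\mathcal E=\{|A|\ge S/2,\ |\xi|\le t,\ \zeta\ge d/2\}$$
has probability at least $p_0$. On $\mathcal E$ we have $|b|\ge\sqrt{c_1/c_0}/(2d)\ge8t/d$, once $c_0$ is small. There
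$$X\ge\frac{b^2d}4\ge\frac{c_1}{16q},\qquad\text{so}\qquad Y\le\frac1{1+c_1/16}.$$
Off $\mathcal E$ we use $Y-1\le J^q-1$. This bound is nonnegative and has mean at most $4c_0$. For small $c_0$ we conclude that $EY-1\le-c$. This suffices, since $\alpha^2\le1/q$. ∎

**Lemma 6.** *Let $n\ge2$ and $\Psi(x)=\exp\big(\frac{n-1}4(x^{(1)}/\|x\|)^2\big)$. Let $x'$ be a nonzero random vector whose law is invariant under the orthogonal maps that fix $x\ne0$. Then $E\Psi(x')\le\Psi(x)+2$.*

*Proof.* Condition on the cosine $a$ of the angle between $x$ and $x'$. Then
$$\frac{x'}{\|x'\|}=a\frac x{\|x\|}+\sqrt{1-a^2}\,s,$$
with $s$ uniform on the unit sphere of $x^\perp$. Comparing even moments with those of a Gaussian gives $E\exp(ts^{(1)})\le\exp(t^2/(2n-2))$.

Put $b=(1-a^2)/2\le1/2$ and $\psi=\log\Psi(x)$. Let $\xi$ be an independent standard Gaussian. Using $e^{t^2/2}=Ee^{t\xi}$, we obtain
$$E[\Psi(x')\mid a]\le E\exp\Big(a\sqrt{2\psi}\,\xi+\frac{b\xi^2}2\Big)=\frac{e^{a^2\psi/(1-b)}}{\sqrt{1-b}}\le e^{b+(1-b)\psi}.$$
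The last expression is at most $\max\{e,\Psi(x)\}\le\Psi(x)+2$. ∎
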